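# THE COST OF A SINGLE CURVATURE BOUND IN COX'S REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower-bound algorithm maximizes a log-likelihood by using one fixed matrix in place of the Hessian. We determine how much must be lost by doing so in Cox's regression with $n$ subjects, $p$ normal covariates, independent censoring and finite follow-up. For fixed $p\ge2$, the best global bound on the curvature exceeds the observed information by a factor of exact order $\log\log n$. If the covariates have no effect, the factor is asymptotic to $\frac12(p-1)\log\log n$. Monotonicity costs less. For fixed $p$, with probability tending to one, the sample covariance matrix times the number of failures gives an algorithm which is monotonic from every starting value and whose rate stays away from 1. If the covariates have no effect and $p/\log n\to\alpha<\infty$, there is a sharp threshold $\alpha_c=0.7467\ldots$. Below it, some fixed matrix is monotonic and has a rate bounded away from 1. Above it, the best rate of a monotonic fixed matrix differs from 1 by a term of order $1/\log n$.

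*Key words and phrases*: Partial likelihood, curvature, monotonicity, lower-bound algorithm, convergence rate, Gaussian polytope.

## 1. Introduction and overview

Let $l$ be a concave log-likelihood on $\mathbb R^p$ with maximizer $\hat\pi$, and put $H(\pi)=-\nabla^2l(\pi)$. An inexpensive way to find $\hat\pi$ is to invert one positive definite matrix $G$ and iterate

$$\pi\mapsto\pi+G^{-1}\nabla l(\pi).\tag{1.1}$$

Two things are asked of such an algorithm. It should be *monotonic*, so that no step from any starting value lowers $l$. It should also have a good *convergence rate*, which requires that $G$ be not much larger than $H(\hat\pi)$.

Böhning and Lindsay (1988) showed that (1.1) is monotonic whenever $G$ is a *bound*, that is,

$$H(\pi)\le G\quad\text{for all }\pi.\tag{1.2}$$

In logistic regression their bound is $H(0)$. For the partial likelihood of Cox (1972), the bound in their Theorem 5.3 exceeds $H(\hat\pi)$ by a factor of order $n$. They therefore added a bound along lines, based on the range of the covariates in each risk set. Coordinatewise range bounds also underlie the algorithms of Yang and Zou (2013) and Liu *et al.* (2024). Such bounds lose a constant factor for bounded covariates and a factor of order $\log n$ for normal ones. A different kind of surrogate is studied by Iashchinskaia and Gladin (2026).

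Böhning and Lindsay remarked that in this model some loss is inherent in the use of a single bound. The present paper asks how much. The question has two forms, according as $G$ must satisfy (1.2) or need only be monotonic. We know of no earlier treatment of either. For normal covariates, independent censoring and finite follow-up, the answers are as follows.

For fixed $p\ge2$, the best bound loses a factor of exact order $\log\log n$. When the true coefficient $\beta$ is zero, the factor is asymptotic to $\frac12(p-1)\log\log n$. We do not determine the constant for $\beta\ne0$.

For fixed $p$ and any $\beta$, monotonicity entails only a bounded loss. Let $d$ be the number of failures and $S$ the sample covariance matrix of the covariates. With probability tending to one, $G=dS$ is monotonic from all starting values simultaneously, although for $p\ge2$ it is not a bound. Its rate tends to a constant less than 1, which is 0 when $\beta=0$.

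This advantage ends abruptly as the dimension grows. Suppose that $\beta=0$ and $p/\log n\to\alpha<\infty$, and let $\alpha_c=0.7467\ldots$ be the root in $(0,4)$ of

$$\alpha\log(4e/\alpha)=2.\tag{1.3}$$

For $\alpha<\alpha_c$, a constant multiple of $dS$ is monotonic. For $\alpha>\alpha_c$, every monotonic $G$, however it is chosen from the data, loses a factor of order at least $\log n$, and this order is attained.

The explanation is geometric. Far from the origin, $l$ has ridges corresponding to edges of the convex hull of the covariates. The *length* of an edge determines the curvature across its ridge. The *angle* which the edge subtends at the mean determines whether a long step across the ridge can lower $l$. Obtuse angles appear at $\alpha_c$.

Several of the tools come from elsewhere. The domination of a sum of random exponentials by its largest terms is the freezing phenomenon of Derrida (1981); see also Ben Arous *et al.* (2005) and, for dimension proportional to $\log n$, Lucibello and Mézard (2024). The scales on which a Gaussian convex hull fluctuates are described by Geffroy (1961) and Calka and Yukich (2015). The use of the Cramér transform to locate a random convex hull goes back to Dyer *et al.* (1992). What is needed here in addition is control of derivatives, uniformly over an unbounded parameter space.

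The paper is organized as follows. Section 2 gives the model. Section 3 presents the geometric mechanism and some preliminary estimates. Section 4 treats the best bound, Section 5 the matrix $dS$, and Section 6 the threshold.

## 2. Notations and definitions

- The subjects are independent, with covariates $x_j\sim N_p(\mu,\Sigma)$, where $\Sigma$ is nonsingular.
- Given $x_j$, the failure time $T_j$ has survival function $\exp\{-\Lambda(t)e^{\beta^Tx_j}\}$. Here $\Lambda$ is continuous and $0<\Lambda(\tau)<\infty$.
- The censoring time $C_j\in(0,\tau]$ is independent of $(x_j,T_j)$, and $P(C_j=\tau)>0$. Neither $\Lambda$ nor the law of $C_j$ depends on $n$.
- We put $y_j=\min(T_j,C_j)$, $D=\{i:T_i\le C_i\}$, $d=\#D$ and $R_i=\{j:y_j\ge y_i\}$.
- The *survivors* $Q=\{j:C_j=\tau<T_j\}$ belong to every risk set $R_i$.
- The function to be maximized is

$$l(\pi)=\sum_{i\in D}\Big\{\pi^Tx_i-\log\sum_{j\in R_i}e^{\pi^Tx_j}\Big\}.$$

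We consider two settings as $n\to\infty$:

*Setting A*: $p$, $\beta$, $\mu$ and $\Sigma$ are fixed.

*Setting B*: $\beta=0$ and $p/\log n\to\alpha\in[0,\infty)$.

Matrices are compared in the Loewner order, and $G$ is always symmetric and positive definite. We call $G$ *monotonic* if the step (1.1) does not decrease $l$ for any $\pi\in\mathbb R^p$. With $\hat H=H(\hat\pi)$, the *rate* $r(G)$ is the spectral radius of $I-G^{-1}\hat H$. The *loss of the best bound* is

$$K_n=\sup_\pi\lambda_{\max}\{\hat H^{-1}H(\pi)\}.$$

Any bound $G$ has $\lambda_{\max}(\hat H^{-1}G)\ge K_n$, and $K_n\hat H$ is a bound. Thus the best rate available under (1.2) is exactly $1-1/K_n$.

Our conclusions are unchanged by an affine transformation of the covariates. We therefore take $\mu=0$ and $\Sigma=I$, with $\beta$ along the first axis. We write $L=\log\log n$, write $\bar\Phi$ for the upper tail of the standard normal distribution, and abbreviate "with probability tending to one" to *whp*.

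Fix $q>0$ such that $\#Q\ge qn$ and $d\ge qn$ whp. Fix $C_1\ge1$ such that $P(\|x_1\|>C_1\sqrt{\log n})\le n^{-4}$. In both settings $M_n=\max_j\|x_j\|$ is whp at most $C_1\sqrt{\log n}$, and $\|S-I\|\to0$ in probability.

For points $x_1,\dots,x_N$, define

$$Z(\pi)=\sum_je^{\pi^Tx_j},\qquad w_j(\pi)=e^{\pi^Tx_j}/Z(\pi).$$

Let $g(\pi)$ and $V(\pi)$ be the mean and covariance of the points under the weights $w_j$. A subscript $i$ refers to the risk set $R_i$. With $F=-l/d$ and $\bar x=d^{-1}\sum_{i\in D}x_i$,

$$\nabla F=\frac1d\sum_{i\in D}g_i-\bar x,\qquad\nabla^2F=\frac1d\sum_{i\in D}V_i.\tag{2.1}$$

We always have $\|g_i\|\le M_n$ and $\operatorname{tr}V_i\le M_n^2$. Moreover $\|\bar x\|$ is $O_P(1)$, and is $O_P(\sqrt{p/n})$ if $\beta=0$.

## 3. Curvature and the convex hull

### 3.1 Exposed pairs

Call the covariates $x,x'$ of two survivors an *exposed pair* if, for some unit vector $u$,

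$$u^Tx=u^Tx'>u^Tx_j\quad\text{for all other subjects }j.$$

*Example A.* Take an exposed pair and $\varepsilon\in(0,1)$. Choose $\theta$ with $\theta^T(x-x')=\log\{(1-\varepsilon)/\varepsilon\}$, and let $\pi=bu+\theta$ with $b\to\infty$. In every risk set the weights of $x$ and $x'$ tend to $1-\varepsilon$ and $\varepsilon$. The choice $\varepsilon=1/2$ gives

$$\sup_\pi\lambda_{\max}\{\nabla^2F(\pi)\}\ge\|x-x'\|^2/4.\tag{3.1}$$

Now put $P=dG^{-1}$ and $v=(1-\varepsilon)x+\varepsilon x'$. The step (1.1) is $\pi\mapsto\pi-h$, where $h=P\nabla F(\pi)\to P(v-\bar x)$. Retaining only the term of $x'$ in each risk set after the step, we find

$$F(\pi-h)-F(\pi)\ge\log\varepsilon-h^T(x'-\bar x)+o(1).$$

Every monotonic $G$ must therefore satisfy

$$(x'-\bar x)^TP(v-\bar x)\ge\log\varepsilon.\tag{3.2}$$

Inequalities (3.1) and (3.2) will give both of our lower bounds on the loss.

### 3.2 One risk set at a time

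Let $\nu_t$ be the law of $x_j$ given $y_j\ge t$. Its density is proportional to

$$\exp\{-\|x\|^2/2-\Lambda(t)e^{\beta^Tx}\}.$$

It is a product measure, and for $t\le\tau$ its density is at most a constant times the standard normal density.

Let $\kappa=\kappa_t$ be its cumulant generating function, and let $\kappa^*(m)=\sup_\pi\{\pi^Tm-\kappa(\pi)\}$. A density $e^{-U}$ with $\nabla^2U\ge I$ has covariance at most $I$ (Brascamp and Lieb (1976)). Applying this to the exponential tilts of $\nu_t$ shows that

$$0<\nabla^2\kappa\le I,\qquad\kappa^*(m)-\|m\|^2/2\ \text{ is convex}.\tag{3.3}$$

A *sample* will mean $N$ independent points from $\nu_t$. All statements about samples are uniform in $0\le t\le\tau$ and $qn\le N\le n$.

**LEMMA 3.1.** *Suppose that a property, possibly depending on $t$, fails for a sample with probability at most $\eta_n$. Then the fraction of $i\in D$ for which it fails for $R_i$, with $t=y_i$, is $O_P(\sqrt{\eta_n})$.*

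PROOF. Condition on $i\in D$, on $y_i=t$ and on the index set $R_i$. The covariates in $R_i$ are then independent. All have law $\nu_t$ except $x_i$, whose density relative to $\nu_t$ is $e^{\beta^Tx-\kappa(\beta)}$. By (3.3), this density has second moment $e^{\kappa(2\beta)-2\kappa(\beta)}\le e^{\|\beta\|^2}$. If $\#R_i\ge qn$, the Cauchy-Schwarz inequality bounds the conditional probability of failure by $e^{\|\beta\|^2/2}\sqrt{\eta_n}$. Sum over $i$ and apply Markov's inequality. □

**LEMMA 3.2.** *In either setting there is $c_0>0$ such that, except with probability $O(1/n)$, a sample satisfies*

$$\log(Z/N)=\kappa+o(1),\qquad g=\nabla\kappa+o(1),\qquad V=\nabla^2\kappa+o(1),$$

*in norm and uniformly for $\|\pi\|\le c_0\sqrt{\log n}$.*

PROOF. Take $c_0=1/(20C_1)$. Consider $e^{\pi^Tx}$ times a monomial in $x$ of degree at most two, truncated to $\|x\|\le C_1\sqrt{\log n}$. For large $n$, both this function and its Lipschitz constant in $\pi$ are at most $n^{1/10}$. The truncation affects the sample with probability $O(n^{-3})$. By Hölder's inequality it changes the expectation by $O(1/n)$.

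By Hoeffding's inequality, the sample mean is within $n^{-1/4}$ of its expectation except with probability $2e^{-cn^{3/10}}$. A net of mesh $1/n$ for $\pi$ has $e^{O(\log^2n)}$ points, so all these errors are $O(n^{-1/4})$ simultaneously. Since $Z/N\ge n^{-1/20}$, the assertions follow on taking ratios. □

**LEMMA 3.3.** *In either setting, whp, $F$ has compact level sets and a unique minimizer $\hat\pi$, and*

$$\nabla^2F(\pi)\le\{1+o(1)\}I\quad\text{for }\|\pi\|\le c_0\sqrt{\log n}.\tag{3.4}$$

*Moreover $\|\nabla^2F(\hat\pi)-\operatorname{diag}(J,1,\dots,1)\|\to0$ in probability, where*

$$J=E\{\partial_1^2\kappa_{y_1}(\beta)\mid1\in D\}\in(0,1].$$

*If $\beta=0$, then $J=1$.*

PROOF. By Lemmas 3.1 and 3.2, on the ball in (3.4) we may replace $g_i$ and $V_i$ in (2.1) by $\nabla\kappa_{y_i}$ and $\nabla^2\kappa_{y_i}$, with total error $o_P(1)$. This proves (3.4).

The vectors $1\{i\in D\}\{x_i-\nabla\kappa_{y_i}(\beta)\}$ are independent and centered, with covariance at most $I$. Hence $\|\nabla F(\beta)\|\to0$ in probability.

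The matrix $\nabla^2\kappa_t(\pi)$ differs from $I$ only in its first diagonal entry, which is a positive continuous function of $(\Lambda(t),\pi_1)$. So whp $\nabla^2F\ge cI$ on the unit ball about $\beta$. By convexity the minimizer exists, is unique and is $\beta+o_P(1)$, and the level sets are compact. The law of large numbers gives the limit of the Hessian. □

### 3.3 Counting points in half-spaces

For a unit vector $u$, let $N(u,s)=\#\{j:u^Tx_j\ge s\}$. For $b>0$,

$$\sum_je^{b\min(u^Tx_j,a)}=\int_{-\infty}^abe^{bs}N(u,s)\,ds.\tag{3.5}$$

The same identity holds for any subset of the points. Thus the weights at $\pi=bu$, once truncated at level $a$, form a mixture of uniform distributions on the points in half-spaces.

**LEMMA 3.4.** *Suppose that $\beta=0$ and $p=O(\log n)$. Let $k\le\sqrt n$ satisfy $k/(pL)\to\infty$, define $a$ by $N\bar\Phi(a)=k$, and let $\zeta\to\infty$. Whp a sample satisfies, for all $s\le a$ and all orthogonal unit vectors $u,e$,*

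$$\tfrac12N\bar\Phi(s)\le N(u,s)\le2N\bar\Phi(s),\tag{3.6}$$

$$\#\{j:u^Tx_j\ge s,\ e^Tx_j\ge\zeta\}\le o(1)N\bar\Phi(s).\tag{3.7}$$

PROOF. We may assume that all norms are at most $C_1\sqrt{\log n}$, and then only $s\ge-C_1\sqrt{\log n}$ need be considered. Take a net of mesh $(\log n)^{-2}$ in the set of triples $(u,e,s)$. It has $e^{O(pL)}$ points. Passing to a nearest net point changes the projections by $O((\log n)^{-3/2})$. A shift of $s$ by this amount changes $\bar\Phi(s)$ by a factor $1+o(1)$.

At the shifted net points the counts are binomial. Choose $\eta_n\to0$ with $\eta_n\ge3\bar\Phi(\zeta-1)$ and $\eta_nk/(pL)\to\infty$. By Chernoff's inequality, each required estimate, with $\eta_n$ as the factor in (3.7), fails with probability at most $2e^{-c\eta_nk}$. Sum over the net. □

## 4. The best single bound

Throughout this section $p$ is fixed. The first lemma controls the curvature for all $\pi$ through the entropy of the weights. Its second assertion will be used in Section 5.

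**LEMMA 4.1.** *In Setting A, put $c_n=(p+7)L$. Except with probability $O((\log n)^{-6})$, a sample satisfies, for all $\pi$ and $\pi'$,*

$$\operatorname{tr}V(\pi)\le4c_n,\qquad\|g(\pi)-g(\pi')\|\le\|\pi-\pi'\|+4\sqrt{c_n}.$$

PROOF. *Step 1.* The function $\kappa^*(x)$ is a sum of $p$ independent nonnegative terms, one for each coordinate. By Chernoff's inequality, each exceeds $s$ with probability at most $2e^{-s}$. Hence $Ee^{\lambda\kappa^*(x)}\le\{2/(1-\lambda)\}^p$ for $0<\lambda<1$.

Take $\lambda=1-1/\log N$. Markov's inequality gives, except with probability $(2\log N)^{-6}$,

$$\sum_je^{\kappa^*(x_j)}\le\Big(\sum_je^{\lambda\kappa^*(x_j)}\Big)^{1/\lambda}\le\{N(2\log N)^{p+6}\}^{1/\lambda}\le Ne^{c_n}.\tag{4.1}$$

*Step 2.* We next compare $\kappa^*$ with half-space probabilities; for comparisons of this kind see Brazitikos and Chasapis (2024). Suppose that $\nu_t\{x:u^Tx\ge u^Tm\}=e^{-s}$ with $s\ge1$. The tail function of $u^Tx$ is log-concave (Prékopa (1973)). Let $-\theta$ be its logarithmic derivative at $u^Tm$.

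By the tangent line inequality, $\theta u^T(x-m)$ is stochastically smaller than $\xi-s$, where $\xi$ is standard exponential. Therefore

$$\kappa^*(m)\ge\sup_{0\le\lambda<1}\{\lambda s+\log(1-\lambda)\}=s-1-\log s.$$

Consequently, if $\kappa^*(m)\le\log N-c_n$, every half-space with $m$ on its boundary has probability at least $e^{-\kappa^*(m)-2L}\ge(\log n)^6/N$.

Let $\nu_N$ be the empirical measure. Vapnik's relative deviation inequality (Anthony and Shawe-Taylor (1993)), applied to half-spaces $A$, states that

$$P\Big\{\sup_A\frac{\nu_t(A)-\nu_N(A)}{\sqrt{\nu_t(A)}}>\varepsilon\Big\}\le4(2N+1)^{p+1}e^{-N\varepsilon^2/4}.$$

So, except with probability $O(1/n)$, each of the above half-spaces contains at least half its expected number of points. Keeping in $Z(\pi)$ only the points with $\pi^Tx_j\ge\pi^Tm$, we obtain

$$\log Z(\pi)-\pi^Tm\ge\log N-\kappa^*(m)-c_n\tag{4.2}$$

for all $\pi$ and all $m$ with $\kappa^*(m)\le\log N-c_n$.

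*Step 3.* Fix $\pi$, and let

$$\mathcal E=-\sum_jw_j\log w_j=\log Z(\pi)-\pi^Tg$$

be the entropy of the weights. We have $\mathcal E\ge\log N-\kappa^*(g)-c_n$. This is (4.2) when the right side is nonnegative, and is trivial otherwise. On the other hand, (3.3), Jensen's inequality and (4.1) give

$$\mathcal E+\kappa^*(g)+\tfrac12\operatorname{tr}V\le\sum_jw_j\log\frac{e^{\kappa^*(x_j)}}{w_j}\le\log N+c_n.\tag{4.3}$$

The two inequalities show that $\operatorname{tr}V\le4c_n$.

*Step 4.* Let $m=m(\pi)$ maximize $\pi^Tm-\kappa^*(m)$ subject to $\kappa^*(m)\le\log N-c_n$. By (3.3), the map $\pi\mapsto m(\pi)$ has Lipschitz constant 1. The Lagrange condition is $\pi=(1+\lambda)\nabla\kappa^*(m)$, where $\lambda\ge0$, and $\lambda=0$ unless the constraint is active.

Put $\delta=\kappa^*(g)-\kappa^*(m)$. From (4.2) and (4.3), and then (3.3),

$$\delta-2c_n\le\pi^T(g-m)\le(1+\lambda)\{\delta-\|g-m\|^2/2\}.$$

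If $\lambda>0$, then $\delta\le2c_n$ by (4.3). In every case, therefore,

$$(1+\lambda)\|g-m\|^2/2\le\lambda\delta+2c_n\le2c_n(1+\lambda).$$

Thus $\|g(\pi)-m(\pi)\|\le2\sqrt{c_n}$, and the second assertion follows. □

When $\beta=0$ the constant can be made exact. The method is to show that almost all the weight lies in a set of small diameter.

**LEMMA 4.2.** *Let $p\ge2$ be fixed, $\beta=0$ and $0<\varepsilon<1$. Whp a sample satisfies*

$$\sup_\pi\lambda_{\max}\{V(\pi)\}\le\{(p-1)/2+4\varepsilon\}L.$$

PROOF. Apply Lemma 3.4 with $k=e^{\varepsilon L}$ and $\zeta=L^{1/4}$. Then $a^2=2\log N-(1+2\varepsilon)L+O(1)$. Define $\Delta$ by

$$\Delta^2/4=\{(p-1)/2+3\varepsilon\}L.$$

By the chi-square tail formula, whp all points satisfy

$$\|x_j\|^2\le2\log N+(p-2+\varepsilon)L\le a^2+\Delta^2/2.\tag{4.4}$$

We assume this, together with (4.1), in which now $\kappa^*(x)=\|x\|^2/2$.

*Step 1: whp, any two points in a common half-space $\{u^Tx\ge a\}$ are within $\Delta$ of each other.* Cover the unit sphere by a net of mesh $1/a$ with $O(a^{p-1})$ points, and let $u'$ be a net point nearest to $u$. By (4.4), a point with $u^Tx_j\ge a$ has

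$$u'^Tx_j\ge a':=a-(\Delta+1)/a.$$

Here $N\bar\Phi(a')=ke^{o(L)}$. The $u'$-components of two such points differ by $o(1)$. If the points are more than $\Delta$ apart, their components orthogonal to $u'$ are more than $\Delta-1$ apart. Those components are standard normal and independent of the $u'$-components. The expected number of offending pairs over the whole net is thus at most

$$O(a^{p-1})\,k^2e^{-\Delta^2/4+o(L)}=e^{-\varepsilon L+o(L)}\to0.$$

*Step 2: location of the weight.* Write $\pi=bu$ with $\|u\|=1$. By Lemma 3.2 we may suppose $b\ge2$. Put $b_0=\min(b,a)$ and $z=b_0u$. Call a point *outer* if $u^Tx_j\ge a$, and *inner* otherwise. With $\psi(s)=be^{bs}\bar\Phi(s)$, (3.5) and (3.6) give

$$Z\ge\frac N2\int_{-\infty}^a\psi(s)\,ds.\tag{4.5}$$

The integral is $Ee^{b\min(Y,a)}$ for a standard normal $Y$. If $b\le a$, it is at least $e^{b^2/2}/2$. Hence

$$w_j\le4N^{-1}\exp\{\|x_j\|^2/2-\|x_j-z\|^2/2\}\qquad(b\le a).\tag{4.6}$$

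We show that each of four groups of points has total weight $o(1)$, uniformly in $\pi$.

(i) Inner points with $|e^Tx_j|>\zeta$ for some $e$ in a given orthonormal basis of $u^\perp$. This follows from (3.5), (3.7) and (4.5).

(ii) Points with $u^Tx_j<b_0-\zeta$. The normal hazard rate at $s$ is at most $\max(s,0)+1$, so $(\log\psi)'\ge1$ for $s\le b_0-2$. By (3.5), (3.6) and (4.5), the weight is at most

$$4\int_{-\infty}^{b_0-\zeta}\psi\Big/\int_{-\infty}^a\psi\le4e^{2-\zeta}.$$

(iii) Inner points with $u^Tx_j>b_0+\zeta$. These occur only if $b+\zeta<a$. By (3.6) they contribute at most

$$2NE(e^{bY};Y\ge b+\zeta)=2Ne^{b^2/2}\bar\Phi(\zeta)$$

to $Z$. Their weight is therefore at most $8\bar\Phi(\zeta)$.

(iv) Outer points with $\|x_j-z\|>\Delta$. If $b>a$ there are none, since an outer point then has $\|x_j-z\|^2\le\|x_j\|^2-a^2\le\Delta^2/2$. If $b\le a$ there are at most $2k$, and by (4.4) and (4.6) their weight is at most

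$$8k\exp\{(p-2+\varepsilon)L/2-\Delta^2/2\}\to0.$$

*Step 3: these groups contribute $o(L)$ to the variance.* We claim that

$$\sum_jw_je^{\|x_j-z\|^2/2}\le e^{O(L)}.\tag{4.7}$$

For $b\le a$ this follows from (4.6) and (4.1). For $b>a$, the outer points contribute at most $e^{\Delta^2/4}$. Since an outer point exists, $Z\ge e^{ba}$, and so an inner point has

$$w_j\le e^{a(u^Tx_j-a)}=\exp\{(\|x_j\|^2-a^2-\|x_j-z\|^2)/2\}.$$

Now (4.1) gives (4.7) again.

It follows that $\sum_jw_j\|x_j-z\|^4=O(L^2)$. By the Cauchy-Schwarz inequality, groups (i)-(iv) contribute $o(L)$ to $\sum_jw_j\|x_j-z\|^2$.

The remaining inner points are within $\sqrt p\,\zeta$ of $z$. The remaining outer points are within $\Delta$ of $z$ and, by Step 1, of each other. Together with $z$, all these points form a set of diameter at most $\Delta+\sqrt p\,\zeta$. Project onto any direction, and take the second moment about the midpoint of the projected set. This bounds the variance by $\Delta^2/4+o(L)$. □

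**THEOREM 4.1.** *Consider Setting A with $p\ge2$.*

(a) *For every $\varepsilon>0$, whp*

$$\Big(\frac{p-1}2-\varepsilon\Big)\log\log n\le K_n\le\frac{4p+29}J\log\log n.$$

(b) *If $\beta=0$, then $K_n/\log\log n\to(p-1)/2$ in probability.*

PROOF. By Lemma 3.1, the conclusion of Lemma 4.1 fails for a fraction $O_P((\log n)^{-3})$ of the risk sets. Since $\operatorname{tr}V_i\le M_n^2$, these contribute $o_P(1)$ to $\nabla^2F$. The upper bound in (a) now follows from Lemma 3.3.

If $\beta=0$, the conclusion of Lemma 4.2 fails for a fraction $o_P(1)$ of the risk sets. By Lemma 4.1 these contribute $o_P(L)$. This gives the upper bound in (b).

For the lower bounds we construct a long exposed pair. Let $0<\varepsilon<1$, put $\rho^2=(1-\varepsilon)(p-1)L/2$, and now define $a$ by $n\bar\Phi(a)=1/L$. Consider the shell

$$a^2+\rho^2+2\le\|x\|^2\le a^2+\rho^2+4.$$

The expected number of subjects in it is $N_0\asymp a^{p-1}e^{-\rho^2/2}/L$, which tends to infinity.

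Call two subjects a *candidate* if both are survivors, both lie in the shell and in $\{\beta^Tx\le0\}$, and their distance is between $2\rho-2$ and $2\rho$. Given one point of the shell, a second point of the shell meets the distance condition with probability of order $\rho^{p-2}a^{1-p}$, uniformly in the first point. The half-space condition costs a constant factor, by rotation invariance. So does survival, whose probability is bounded below on that half-space. The expected number of candidates is thus

$$m_n\asymp N_0^2\rho^{p-2}a^{1-p}\asymp a^{\varepsilon(p-1)}\rho^{p-2}/L^2\to\infty.$$

Disjoint pairs are independent, and pairs sharing one subject contribute $O(m_n^2/N_0)$ to the variance. By Chebyshev's inequality there are whp at least $m_n/2$ candidates.

Let $x,x'$ be a candidate, with $s=\|x-x'\|$. Their squared norms differ by at most 2. The point nearest the origin on the line through them is therefore within $s/2+1/s$ of $x$. Its squared norm is at least $\|x\|^2-(\rho+1/s)^2\ge a^2$ for large $n$. Let $u$ be its direction.

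The pair is exposed unless another subject has $u^Tx_j\ge a$, an event of conditional probability at most $1/L$. So the expected number of unexposed candidates is at most $m_n/L$, and whp some candidate is exposed. By (3.1) and Lemma 3.3, $K_n\ge\{1-o(1)\}(\rho-1)^2$. □

## 5. A monotonic algorithm without a bound

By Theorem 4.1, no constant multiple of $dS$ satisfies (1.2) when $p\ge2$ and $n$ is large. However, the high curvature occurs only where the score is large, and a long step is little affected by it.

**THEOREM 5.1.** *In Setting A, for any $p\ge1$ and any $\beta$, consider the algorithm*

$$\pi\mapsto\pi+(dS)^{-1}\nabla l(\pi).\tag{5.1}$$

(a) *Monotonicity: whp, the step strictly increases $l$ for every $\pi\ne\hat\pi$.*

(b) *Convergence: whp, the iterates converge to $\hat\pi$ from every starting value.*

(c) *Rate: $r(dS)\to1-J<1$ in probability. The limit is 0 if $\beta=0$.*

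PROOF. The step is $\pi\mapsto\pi-h$ with $h=S^{-1}\nabla F(\pi)$. By Lemmas 3.1 and 4.1, whp

$$\|\nabla F(\pi)-\nabla F(\pi')\|\le\|\pi-\pi'\|+5\sqrt{c_n}\quad\text{for all }\pi,\pi'.$$

Integrating along the step gives

$$F(\pi-h)-F(\pi)\le-h^TSh+\|h\|^2/2+5\sqrt{c_n}\,\|h\|.$$

Since $S\to I$, the right side is negative whenever $\|h\|\ge11\sqrt{c_n}$.

We next show that shorter steps start in the ball of radius $\rho=(c_0/2)\sqrt{\log n}$. Put $a=L/(4\|\beta\|+4)$. For a unit vector $u$, the half-space $\{u^Tx\ge a\}$ contains the unit ball about $(a+1)u$. Hence, uniformly in $u$ and $t$,

$$\log\nu_t\{u^Tx\ge a\}\ge-(a+2)^2/2-\Lambda(\tau)e^{\|\beta\|(a+2)}-O(1)=-o(\rho).$$

It follows that $\kappa_t(\rho u)\ge\rho a-o(\rho)$. If $\pi=bu$ with $b\ge\rho$, then convexity and Lemmas 3.1 and 3.2 give, uniformly in $u$ and $b$,

$$u^T\nabla F(\pi)\ge\frac{F(\rho u)-F(0)}\rho\ge a-\|\bar x\|-o_P(1).$$

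The right side has order $L$, whereas $\sqrt{c_n}$ has order $\sqrt L$. So whp every step with $\|h\|<11\sqrt{c_n}$ starts in $\|\pi\|<\rho$, and therefore stays within the ball of (3.4). For such a step,

$$F(\pi-h)-F(\pi)\le-\{1/2-o(1)\}\|h\|^2.$$

This proves (a).

For (b), the iterates remain in a compact level set and the values of $F$ converge. The map (5.1) is continuous, so a step from an accumulation point leaves $F$ unchanged. By (a), that point is $\hat\pi$. Part (c) follows from Lemma 3.3. □

## 6. Monotonic algorithms in higher dimensions

When $p$ is of order $\log n$, the edges of the convex hull can be as long as the steps themselves, and the argument of Section 5 no longer applies. The deciding quantity is now $M_n/\sqrt{2\log n}$. If it stays below $\sqrt2$, all points which are extreme in a given direction lie within $45^\circ$ of that direction.

**THEOREM 6.1.** *Consider Setting B, and let $\alpha_c$ be as in (1.3).*

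(a) *If $\alpha<\alpha_c$, there is $\gamma=\gamma(\alpha)\in(0,1]$ such that whp $G=dS/\gamma$ is monotonic and its iterates converge to $\hat\pi$ from every starting value. Its rate tends to $1-\gamma$ in probability.*

(b) *If $\alpha>\alpha_c$, there are positive constants $c,C$ such that whp*

$$1-\frac C{\log n}\le\inf\{r(G):G\text{ is monotonic}\}\le1-\frac c{\log n}.$$

PROOF. For $\sigma>\alpha$ put

$$\mathcal I(\sigma)=\tfrac12\{\sigma-\alpha-\alpha\log(\sigma/\alpha)\},$$

with $\mathcal I(\sigma)=\sigma/2$ if $\alpha=0$. By the chi-square density and Stirling's formula, both of the events

$$\|x_1\|^2\ge\sigma\log n,\qquad\sigma\log n\le\|x_1\|^2\le\sigma\log n+1\tag{6.1}$$

have probability $n^{-\mathcal I(\sigma)+o(1)}$. For $\alpha<4$, the value $\mathcal I(4)$ decreases in $\alpha$ and equals 1 at $\alpha_c$.

*Part (a).* Choose $\sigma\in(2,4)$ with $\mathcal I(\sigma)>1$. Then $M_n^2\le\sigma\log n$ whp. Choose an angle $\omega<45^\circ$ with $\cos^2\omega<2/\sigma$. For a unit vector $u$, let $\mathcal C(u)$ be the convex cone of vectors within angle $\omega$ of $u$.

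Apply Lemma 3.4 with $k=(\log n)^3$ and $\zeta=L$, so that $a^2\sim2\log n$. Consider a risk set satisfying Lemmas 3.2 and 3.4, and let $\pi=bu$ with $b>0$. Split each $e^{bu^Tx_j}$ into its truncation at level $a$ and the remainder. By (3.5), $g(\pi)$ is a convex combination of vectors of two kinds.

The first kind are points with $u^Tx_j\ge a$. These belong to $\mathcal C(u)$ by the choice of $\omega$.

The second kind are means of the points in a half-space $\{u^Tx\ge s\}$ with $s\le a$. By (3.6) and (3.7), the component of such a mean orthogonal to $u$ has length at most $\zeta+o(M_n)$. Its component along $u$ is at least $u^Tg(0)=o(1)$.

Thus $g(\pi)$ is within $o(\sqrt{\log n})$ of $\mathcal C(u)$. By Lemma 3.1 and (2.1), whp the same is true of $\nabla F(\pi)$, uniformly in $\pi\ne0$.

Put $\rho=(c_0/3)\sqrt{\log n}$. For $b\ge\rho$, convexity and Lemmas 3.1 and 3.2 give

$$u^T\nabla F(bu)\ge u^T\nabla F(\rho u)=\rho+o_P(1).$$

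Hence whp

$$\angle(\nabla F(\pi),\pi)\le\omega+o(1)\quad\text{for all }\|\pi\|\ge\rho.\tag{6.2}$$

The step is $\pi\mapsto\pi-h$, where $h=\gamma S^{-1}\nabla F(\pi)$ has length at most $5\gamma\sqrt{\log n}$. Put $\theta=45^\circ-\omega$, and fix $\gamma\le1$ so small that $\|h\|\le\rho\sin\theta$.

If $\|\pi\|\le2\rho$, the step stays in the ball of (3.4), and $F$ strictly decreases unless $h=0$.

If $\|\pi\|>2\rho$, every point $\pi'$ of the step has norm at least $\rho$ and is within angle $\theta$ of $\pi$. Since $\|S-I\|\to0$, two applications of (6.2) give

$$\angle(\nabla F(\pi'),h)\le2\omega+\theta+o(1)<90^\circ.$$

So $F$ decreases throughout the step. Convergence and the rate follow as in Theorem 5.1.

*Part (b).* The matrix $G=dM_n^2I$ is a bound, and hence is monotonic. With Lemma 3.3 this gives the upper estimate.

For the lower estimate, choose $\sigma>\max(4,\alpha)$ with $\mathcal I(\sigma)<1$. This is possible for $\alpha_c<\alpha<4$ because $\mathcal I(4)<1$, and for $\alpha\ge4$ because $\mathcal I(\sigma)\to0$ as $\sigma\downarrow\alpha$.

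Condition on $Q$ and on the norms of all the covariates. Since $\beta=0$, their directions remain independent and uniform. For some $c_1>0$, whp the survivors in the shell of (6.1) can be grouped, in order of their indices, into at least $n^{c_1}$ disjoint pairs.

Call a pair *obtuse* if the cosine of its angle lies in $[-2\delta,-\delta]$. The cosine has density proportional to $(1-s^2)^{(p-3)/2}$. For small fixed $\delta$, the probability of being obtuse is therefore at least $n^{-4\alpha\delta^2-o(1)}$. Choose $\delta\in(0,1/4)$ and $\eta>0$ such that

$$4\alpha\delta^2<c_1,\qquad\sigma(1/2-\delta)>2+\eta.$$

Then whp there are at least $p^3$ obtuse pairs. Select the first $p^3$, and condition also on which pairs are obtuse. The pairs remain independent, and each has a rotation-invariant law.

*The selected pairs are exposed.* The line through a selected pair has squared distance at least $\{\sigma(1/2-\delta)-o(1)\}\log n$ from the origin. This exceeds $a^2:=(2+\eta)\log n$. Every other subject has a uniform direction independent of that pair. With $U$ uniform on the unit sphere, the conditional probability that the pair is not exposed is at most

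$$W=\sum_{j=1}^nP\big(\|x_j\|U_1\ge a\ \big|\ \|x_j\|\big).$$

Since $EW=n\bar\Phi(a)\le n^{-\eta/2}$, whp all $p^3$ pairs are exposed.

*The selected pairs constrain every matrix.* Put $\varepsilon=\delta/4$. For a selected pair $x,x'$, let

$$v=(1-\varepsilon)x+\varepsilon x',\qquad Y=\tfrac12(x'v^T+vx'^T).$$

For large $n$, $\operatorname{tr}Y=x'^Tv\le-\frac12\delta\sigma\log n$. By rotation invariance, the conditional expectation of $Y$ is a multiple of $I$, and so is at most $-\{\delta\sigma\log n/(2p)\}I$.

Each $Y$ has Frobenius norm $O(p)$. The average $\bar Y$ over the $p^3$ independent pairs therefore differs from its conditional expectation by $O_P(p^{-1/2})$. With $c_2=\delta\sigma/(4\alpha)$, we conclude that whp

$$\bar Y\le-c_2I.$$

Work on this event, and let $G$ be any monotonic matrix, with $P=dG^{-1}$. Since $\operatorname{tr}(P\bar Y)\le-c_2\operatorname{tr}P$, some selected pair satisfies $x'^TPv\le-c_2\operatorname{tr}P$. Apply (3.2) to that pair. The terms involving $\bar x$ are bounded by

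$$(2M_n\|\bar x\|+\|\bar x\|^2)\operatorname{tr}P=o_P(1)\operatorname{tr}P,$$

uniformly in $P$. Thus whp every monotonic $G$ satisfies

$$\operatorname{tr}(dG^{-1})\le\frac2{c_2}\log\frac1\varepsilon.$$

In particular $\lambda_{\min}(dG^{-1})=O(1/p)$. Since $\hat H\le\{1+o(1)\}dI$ whp,

$$r(G)\ge1-\lambda_{\min}(G^{-1}\hat H)\ge1-C/\log n.\qquad\square$$
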